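# The Memory–Regret Trade-off in On-Line Sequential Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sequential bin packing, a forecaster with one open bin decides after each item whether to close it, and pays for wasted space and for items that do not fit. We ask how well it can compete with the best constant-threshold strategy over $n$ rounds if it carries only $S$ bits from one round to the next. Suppose that item sizes have $b$ binary digits, with $5\log_2 n\le b=O(\log n)$, or are jittered by uniform noise whose level is inverse polynomial and at most $n^{-7}$. For $S$ between a fixed power of $\log n$ and $n$, we prove that the minimax expected regret is
$$\min\{n^{5/6}S^{-1/6},\ nS^{-1/2}\}$$
up to a factor $n^{o(1)}$. In particular, the regret of order $n^{2/3}$ obtained by György, Lugosi and Ottucsák with quadratic space takes $n^{2/3\pm o(1)}$ bits, and regret of order $\sqrt n$ takes almost as much memory as the whole input. The lower bound holds for all randomized forecasters with $S$ bits.

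**Keywords:** bin packing, on-line learning, bounded memory, lower bounds

## 1. Introduction

In the *sequential bin packing* problem of György, Lugosi and Ottucsák (2010), items are offered one at a time to a single open bin of capacity 1. An item that does not fit is lost. Between items, the forecaster may replace the bin by an empty one, wasting the space that was left. Its loss is the total size of lost items plus the total wasted space. The *constant-threshold expert* $p\in(0,1]$ closes its bin whenever the free space is less than $p$.

For item sizes jittered by noise of at least inverse polynomial level, György et al. achieve regret $O(n^{2/3}\ln^{1/3}n)$ against all these experts, using space $O(n^2)$ (their Theorems 8 and 10). Regret alone can be improved by known methods. For example, the rarely switching forecasters of Kalai and Vempala (2005) and Geulen et al. (2010), combined with Lemma 2 of György et al., give expected regret $O(\sqrt{n\ln N})$ against $N$ experts. But one motivation for the problem was a sensor with little memory, for which simulating all experts is out of the question.

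We determine how far regret and space can be improved together. For sizes with $b$ binary digits, $5\log_2n\le b=O(\log n)$, and for inverse polynomial noise levels at most $n^{-7}$, the answer is as follows, up to factors $n^{o(1)}$.

| Memory $S$ in bits | Minimax expected regret |
|---|---|
| a large enough power of $\log n$ | $n^{5/6}$ |
| from there to $\sqrt n$ | $n^{5/6}S^{-1/6}$ |
| from $\sqrt n$ to $n$ | $n/\sqrt S$ |

Above $\sqrt n$ bits, it is essentially optimal to store the recent items and restart whenever memory is full. Below $\sqrt n$ bits, it is better to search for a good threshold throughout the sequence.

The closest work concerns $N$ experts whose losses are shown to the forecaster. There the optimal regret with $S$ bits is $\sqrt{nN/S}$ up to logarithmic factors. Srinivas et al. (2022) proved the lower bound. Peng and Rubinstein (2023), following Peng and Zhang (2023), proved the upper bound and asked about structured classes of experts. Braverman et al. (2026) obtained interval regret bounds with two queries per round.

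These results do not settle our problem. The lower bound uses $N$ independent losses per round, whereas one item carries only $O(\log n)$ bits. The upper bound is trivial for $S\le n$, because the number of distinguishable thresholds can be of order $n^2$. Moreover, our forecaster is not shown the experts' losses, and computing them requires the experts' states. Feige et al. (2014) study a related difficulty caused by bandit feedback.

**Example 1** *Run threshold $0.1$ on the items $1,\frac12,\frac12,1,\frac12,\frac12,\dots$. Started with an empty bin, it loses nothing. Started with a half-full bin, it loses every item of size 1.*

Our lower bound shows that $m$ items can make $m^{2-o(1)}$ experts evaluate a highly independent hash function of their own thresholds. The hashing method is due to Siegel (2004) and Thorup and Zhang (2012), and the information argument adapts the hide-and-seek method of Shamir (2014). The upper bound builds on the pools of sampled experts and the repeated improvement of a baseline used by Peng and Zhang and by Peng and Rubinstein. It must also find the experts' states and pay for switching.

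Section 2 defines the model and Section 3 proves the lower bound. Section 4 develops a general forecaster, which Section 5 applies twice to obtain the matching upper bound.

## 2. Setup

In round $t=1,\dots,n$, an item $x_t\in[0,1]$ is packed if it fits and is lost otherwise. The forecaster then decides whether to close its bin. This is the decision $I_{t+1}$ of György et al., and the decision after the last item costs nothing. The items do not depend on the forecaster's randomization.

An *$S$-bit forecaster* has a memory state in $\{0,1\}^S$. Its decision in round $t$ and its next memory state are arbitrary functions of $n$, $t$, $x_t$, the current memory state and fresh randomness. It has no other access to the past. Its regret is $\widehat L_n-\min_pL_{p,n}$, where $\widehat L_n$ and $L_{p,n}$ are the losses of the forecaster and of expert $p$.

We study two minimax expected regrets of $S$-bit forecasters.

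- $R_b(n,S)$ refers to arbitrary sequences of multiples of $2^{-b}$.
- $R^\varepsilon(n,S)$ refers to the jittered model of György et al. Here $y_1,\dots,y_n\in(0,1]$ are arbitrary, and $x_t$ is $y_t$ plus independent uniform noise on $[-\varepsilon,\varepsilon]$, truncated to $[0,1]$.

Put
$$\Psi(n,S)=\min\{n^{5/6}S^{-1/6},\,nS^{-1/2}\}.$$

For a sequence $(z_t)$ and an interval $I$ of rounds, write $z(I)=\sum_{t\in I}z_t$, and let $[n]=\{1,\dots,n\}$. The *gain* $g_t$ of a strategy is $2c-1$ if it closes a bin of content $c$ in round $t$, and is 0 otherwise. Adding up lost items and wasted space shows that its loss lies between $x([n])-g([n])-1$ and $x([n])-g([n])$. Thus regret is, within 1, the gain of the best expert minus that of the forecaster.

The following is a version of Lemma 2 of György et al.

**Lemma 1** *If two strategies make the same decisions during an interval, their gains on it differ by at most 2, whatever their initial states.*

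**Proof** Their bins coincide after the first closing. ■

## 3. A Lower Bound

In this section sizes are measured in units of $1/M$, where $M=2^{\lceil5\log_2n\rceil}$, so bins have capacity $M$. Gains keep their original scale. Let $n\ge100$, let $Q$ be an integer with $3\le Q\le n$, and put $P=Q^2$. Then $M\ge100Q^4$.

To each *key* $k\in\{0,\dots,P-1\}$ we assign the expert with threshold $2P-k-\frac12$. It *holds* the integer $v\in[-k,P]$ if its free space is $2P+v$. We first show that items can make all these experts consult a table at once.

**Lemma 2** *Let $d\in\{1,Q\}$ and $\phi:\{0,\dots,2Q-1\}\to\{-P+1,\dots,P\}$. There is a sequence of $6Q+1$ items of total size at most $2M$ with the following effect. If expert $k$ holds $v$, and $e=\lfloor(v+k)/d\rfloor$ satisfies $e<2Q$ and $\phi(e)\ge-k$, then afterwards it holds $\phi(e)$.*

**Proof** Put $W=4P+d$. First present $2Q$ copies of the pair $(d,4P)$. The expert packs the items of size $d$ and loses the others until it closes, which happens at the $(e+1)$-st item of size $d$. Its new bin takes all remaining items of this stage and reaches content $(2Q-e)W-d$.

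Next present an item of size $M-(2Q+2)W+d$. The free space becomes $(e+2)W$.

Finally, for $e'=2Q-1,\dots,0$, present an item of size $(e'+2)W-2P-\phi(e')$. This size lies strictly between $(e'+1)W$ and $(e'+2)W$. The items with $e'>e$ are therefore lost, and the item with $e'=e$ leaves free space $2P+\phi(e)$. The bin stays open, and the later items are lost because they exceed $W>3P$.

The total size is at most $M+(2Q+2)^2W\le2M$. ■

We call this sequence a *lookup*. Write $k=iQ+j$ with $0\le i,j<Q$. Let $a$ map $\{0,\dots,Q-1\}$ to itself, and let $\omega$ be a table of $Q$ bits. Suppose that expert $k$ holds $\sigma P$ for a bit $\sigma$, and that $j+a(i)<Q$. Apply the two lookups
$$\begin{aligned}
d&=Q,&\phi(\sigma Q+i)&=\sigma Q+a(i)-iQ,\\
d&=1,&\phi(\sigma Q+z)&=(\sigma\oplus\omega(z))P,
\end{aligned}\tag{1}$$
where the tables are defined for all bits $\sigma$ and all $0\le i,z<Q$. The expert's index is $\sigma Q+i$ in the first lookup and $\sigma Q+j+a(i)$ in the second. So the pair adds $\omega(j+a(i))$ to its bit, modulo 2.

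With $a=0$, the two closing times determine $i$ and $j$. Hence $O(Q)$ items distinguish $Q^2$ experts, and the quadratic bound in Lemma 7 of György et al. has the right order.

We choose the offsets $a$ using the next lemma. Its proof is a short form of an argument of Kalev and Ta-Shma (2022), which builds on Kopparty (2015).

**Lemma 3** *Let $s\ge1$ and let $q>2s$ be prime. Let $U$ be a nonempty set of at most $q^s/(2s(s+1))^{s+1}$ polynomials over $\mathbb F_q$ of degree less than $2s$. Then there are $F\in U$ and $\alpha\in\mathbb F_q$ such that no other member of $U$ is congruent to $F$ modulo $(X-\alpha)^s$.*

**Proof** For a polynomial $\Phi(X,Y_0,\dots,Y_{s-1})$, write $\Phi[F]=\Phi(X,F,F',\dots,F^{(s-1)})$. The number of monomials of total degree at most $\lfloor(q-1)/(2s)\rfloor$ exceeds $(q/(2s(s+1)))^{s+1}\ge q|U|$. So some nonzero combination $\Phi$ of them satisfies $\Phi[F](\alpha)=0$ for all $F\in U$ and all $\alpha$. Since $\deg\Phi[F]<q$, we have $\Phi[F]=0$ for all $F\in U$.

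Take a nonzero $\Phi$ of least total degree with this last property. It involves some variable $Y_r$; take the largest such $r$. The derivative $\Phi_r=\partial\Phi/\partial Y_r$ is nonzero and has smaller degree. Hence $\Phi_r[F]\ne0$ for some $F\in U$. As its degree is less than $q$, we have $\Phi_r[F](\alpha)\neq0$ for some $\alpha$.

Suppose that $G\in U$ and that $G-F$ vanishes at $\alpha$ to exact order $e$, where $s\le e<2s$. In the Taylor expansion of $\Phi[G]-\Phi[F]$, the term $\Phi_r[F]\,(G-F)^{(r)}$ vanishes at $\alpha$ to exact order $e-r\ge1$. All other terms vanish to higher order. This contradicts $\Phi[G]=\Phi[F]=0$. ■

**The hash function.** Take a prime $q>2s$ with
$$2S\le q^s/(2s(s+1))^{s+1},$$
and put $Q=(2q)^s$ and $m=13qQ$. Assume for now that $2m\le n$.

Encode a polynomial $f$ of degree less than $s$ by the integer $\langle f\rangle$ whose digits in base $2q$ are the coefficients of $f$, taken in $\{0,\dots,q-1\}$. We use only the $N=q^{2s}$ keys
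$$k=iQ+j,\qquad i=\langle F_1\rangle,\quad j=\langle F_0\rangle,$$
corresponding to the polynomials $F=F_0+X^sF_1$ with $\deg F_0,\deg F_1<s$. Define
$$a_\alpha(\langle F_1\rangle)=\langle X^sF_1\bmod(X-\alpha)^s\rangle,$$
and let $a_\alpha$ be zero elsewhere. The addition $j+a_\alpha(i)$ has no carries. Its result is less than $Q$ and determines $F$ modulo $(X-\alpha)^s$.

For independent uniformly random bit tables $\omega_\alpha$, put
$$\psi(k)=\prod_{\alpha\in\mathbb F_q}(-1)^{\omega_\alpha(j+a_\alpha(i))}.$$
By Lemma 3, every nonempty set of at most $2S$ keys has a table entry that exactly one of its keys reads. The product of their signs therefore has mean zero. So the signs $\psi(k)$ are uniform and $2S$-wise independent.

**The item sequence.** Choose a key $k^*$ uniformly among the $N$ keys. The sequence has $n'=\lfloor n/(2m)\rfloor$ blocks, which are independent given $k^*$, and is padded at the end with items of one unit. Put $H=M/2-1$. At the start of a block every expert in use has content $0$ or $H$. A block has four stages.

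1. Present $M-2P$ and then $M-H-2P$. Every expert now holds 0.
2. Draw fresh tables and apply (1) for each $\alpha$. Experts with $\psi(k)=1$ now hold 0, and the others hold $P$.
3. Present $3P-1$, $H-2P+1$ and $2P-1$. Experts of sign $+1$ now have an empty bin, and experts of sign $-1$ have content $H$.
4. Draw a sign $\zeta$ equal to $\psi(k^*)$ with probability $3/4$. Given $\zeta$, draw $m$ independent signs $\xi_t$ of mean $\gamma\zeta$, where $\gamma=1/(16\sqrt m)$. For each in turn, present the item, $H$ or $2H$, that brings an expert of sign $\xi_t$ to content $2H$.

Stage 4 is well defined because experts close at content $2H$. An item $H$ thus exchanges the contents $0$ and $H$, and an item $2H$ preserves both.

Stages 1–3, the *preamble*, have at most $m$ items and total size at most $(4q+3)M$. All sizes are integers, all thresholds are half-integers, and no expert in use ever fills a bin exactly. Noise of level $\varepsilon\le n^{-7}$ changes any sum of sizes by less than half a unit. It therefore changes no packing or decision of these experts. Below, contents refer to sizes before the noise.

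Fix the noise and the forecaster's randomization, both of which are independent of the construction. Let $\mathbb P_k$ be the law of the construction given $k^*=k$, and let $\mathbb P$ be the average of these laws. Let $\mathbb P_\circ$ be the law under which each $\zeta$ is instead a fair sign independent of the tables. For one block, $\mathbb P_k$ has density $1+\zeta\psi(k)/2$ with respect to $\mathbb P_\circ$.

**Lemma 4** *Consider the memory state before a given block, together with the tables and the signs $\zeta,\xi_t$ of that block. If $N\ge2^{10}Sn'$, the laws of this collection under $\mathbb P$ and $\mathbb P_\circ$ are within $1/16$ in total variation.*

**Proof** Take any block and condition on the memory state before it. Let $Z$ be the memory state after it, and put
$$p(z)=\mathbb P_\circ(Z=z),\qquad \mu_k(z)=\mathbb E_\circ[\zeta\psi(k)\mid Z=z].$$
For a unit vector $v\in\mathbb R^N$, the moment $\mathbb E_\circ\langle v,\zeta\psi\rangle^{2S}$ is the same as for fully independent signs, so it is at most $(2S)^S$. Taking $v$ parallel to $\mu(z)$ and using Jensen's inequality gives $p(z)\|\mu(z)\|^{2S}\le(2S)^S$. Since $Z$ takes at most $2^S$ values,
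$$\mathbb E_\circ\|\mu(Z)\|^2\le2S\,\mathbb E_\circ\, p(Z)^{-1/S}\le2S\big(\mathbb E_\circ\, p(Z)^{-1}\big)^{1/S}\le4S .$$

We have $\mathbb P_k(Z=z)=p(z)(1+\mu_k(z)/2)$ and $\mathbb E_\circ\mu_k(Z)=0$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the relative entropy between the two laws of $Z$ satisfies
$$\mathrm{KL}(\mathbb P_\circ^Z\,\|\,\mathbb P_k^Z)\le\tfrac14\,\mathbb E_\circ\mu_k(Z)^2.$$
The sum over $k$ is at most $S$. By the chain rule, the relative entropy for the memory state at any block boundary is at most $Sn'/N$ on average over $k$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{Sn'/(2N)}$.

At this cost, replace the memory state before the given block by one drawn from $\mathbb P_\circ$, independently of $k^*$. The block is then independent of the memory state and has density $1+\frac{\zeta}{2N}\sum_k\psi(k)$. By pairwise independence, its law is within $1/(4\sqrt N)$ of its law under $\mathbb P_\circ$. The two errors total less than $1/16$. ■

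**Theorem 5** *There is an absolute constant $C$ such that, for all large $n$ and all $1\le S\le n$, $b\ge5\log_2n$ and $0<\varepsilon\le n^{-7}$,*
$$\min\{R_b(n,S),R^\varepsilon(n,S)\}\ge\Psi(n,S)\,e^{-C\sqrt{\ln n}\,\ln\ln n}.$$

**Proof** Put $m_0=\max\{S,(nS)^{1/3}\}$, so that $\Psi=n/\sqrt{m_0}$. Let $s=\lceil\sqrt{\ln n}\rceil$, and let $q$ be the least prime with
$$q^s\ge32\,(2s(s+1))^{s+1}m_0.$$
The requirements on $q$ hold, and $N\ge2^{10}m_0^2\ge2^{10}Sn'$. Bertrand's postulate gives $m\le m_0e^{O(\sqrt{\ln n}\ln\ln n)}$. It therefore suffices to prove expected regret $\Omega(n/\sqrt m)$ on a random sequence. Suppose first that $2m\le n$.

A bin's gain is at most the fraction of it that is filled. At most two of the forecaster's bins extend across the ends of a given preamble. So the bins whose lifetimes meet that preamble gain at most $4q+5$ in total. The bins meeting the padding gain at most 2.

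Every other bin lives within one stage 4, and has positive gain only if it reaches content $2H$. Before each round of stage 4, define a prediction $\widehat\xi_t$ as follows. If the open bin began its life in this stage and has content $0$ or $H$, let $\widehat\xi_t$ be the unique sign whose item would bring it to $2H$. Otherwise let $\widehat\xi_t=1$. The total gain of these bins is at most the number of correct predictions.

The prediction depends only on the memory state before the block, the tables, and the earlier signs $\xi_u$ of the block. So $\mathbb E_\circ[\zeta\widehat\xi_t]$ is at most the total variation distance between $m$ independent signs of mean $\gamma$ and $m$ of mean $-\gamma$. By Pinsker's inequality this is at most $2\gamma\sqrt m=1/8$. Lemma 4 gives $\mathbb E[\zeta\widehat\xi_t]\le1/4$. Consequently
$$\mathbb P(\xi_t=\widehat\xi_t)\le\frac12+\frac\gamma8,\qquad\text{whereas}\qquad\mathbb P(\xi_t=\psi(k^*))=\frac12+\frac\gamma4 .$$

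Expert $k^*$ never has negative gain, and it gains at least $1-5/M$ whenever $\xi_t=\psi(k^*)$. The expected regret is thus at least
$$n'\big(\sqrt m/128-4q-5\big)-O(1)=\Omega(n/\sqrt m),$$
because $m\ge q^{s+1}$.

If $2m>n$, a bound of $\Omega(\sqrt n)$ suffices. Take $Q=3$ and use a single block. Replace stage 2 by one lookup that makes keys $0$ and $Q$ hold $0$ and $P$, and fill the remaining rounds with stage 4, using independent fair signs $\xi_t$. The forecaster's expected gain is at most $n/2+O(1)$. The better of the two experts has expected gain $n/2+\Omega(\sqrt n)$. ■

## 4. Prediction with Sampled Experts

This section builds a forecaster from a procedure that only occasionally produces a good strategy. Let $T\le n$ be powers of two, and put $\ell=\log_2n+1$. A *window* is a dyadic subinterval of $[T]$.

We will use the resulting forecaster inside another one, so we need it to report its own performance. A *scored strategy* has two independent sources of randomness, called *search* and *play*. In each round it outputs a decision and a *score* $a_t$. The score depends only on the items so far and the search randomness. The strategy has *slack* $\Delta$ on an interval if, for every subinterval $J$ and every value of the search randomness,
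$$\mathbb E_{\rm play}\,g(J)\ge a(J)-\Delta .$$
Fix a scale $A\ge2$ and a shift $\kappa_t\ge0$ that is a known function of $x_t$. The *reward* of a scored strategy is $r_t=(a_t+\kappa_t)/A$.

A *sampler* reads the items of a window $I$ and returns a *batch* of at most $B\le n$ scored strategies, called *candidates*. They operate in the later windows of length $|I|$, on simulated bins that they may empty between windows. Each has rewards in $[0,1]$ and slack $\Delta$ on each such window. Producing or running a batch takes at most $\mu\ge B$ bits.

Let $r^*\in[0,1]^T$ and $0<\beta\le1$. The sampler *finds* $r^*$ with parameters $(\beta,m,\chi,\lambda)$ if the windows can be colored with $\chi$ colors so that the following holds. For every window $I$ with $|I|\le m$, with probability at least $\beta r^*(I)/|I|$, its batch contains a candidate $c$ satisfying
$$r_c(J)\ge r^*(J)-\lambda\sqrt{r^*(J)}\tag{2}$$
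for all later windows $J$ of the same length and color as $I$. The probability includes the candidates' search randomness. The forecaster knows neither $r^*$ nor the coloring.

The forecaster has $D$ layers, each running the algorithm of Figure 1, with parameters
$$\rho=\frac1{15360\,\ell^7\chi},\qquad D=\frac{6\ell}{\rho},\qquad\Gamma=(\Delta+2)(D+1),$$
$$\delta=\frac1{nD},\qquad u_0=\frac{\delta}{4\Gamma\ell n^2},\qquad L=\lambda+1+100\,\Gamma\ln\frac1{u_0}.$$
Layer $k$ turns a reward sequence $h=h^{k-1}$ into $h'=h^k$, starting from $h^0=0$. In each round the *active* layer is the highest one that selects a candidate, and the forecaster copies that candidate's decision. If all layers pass, the active layer is 0 and the bin stays open. The forecaster's score is $Ah^D_t-\kappa_t$.

> **One layer**
>
> **Initialization:** Draw $\tau,w,V$ independently and uniformly from the powers of two in $[1,T]$. Put $\eta=1/(2\Gamma\sqrt w)$ and $f=\min\{1,V\tau/(128T)\}$. The pool of batches is empty.
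>
> For each window $I$ of length $\tau$:
>
> (a) With probability $f$, run the sampler on $I$.
>
> (b) Give the option "pass" weight 1, and give each candidate in the pool weight $u_0$.
>
> (c) In each round $t\in I$, let $\pi_t$ be the normalized weights. Select an option with law $\pi_t$, afresh in the first round and by maximal coupling with the previous selection afterwards. With $\tilde r_{c,t}=(1-\Gamma\eta)r_{c,t}$, output
> $$h'_t=\pi_t(\text{pass})h_t+\sum_c\pi_t(c)\tilde r_{c,t}.$$
> Multiply the weight of each candidate $c$ by $1+\eta(\tilde r_{c,t}-h_t)$.
>
> (d) A batch in the pool *succeeds* if $h(I)\le w$ and one of its candidates has $r_c(I)\ge h(I)+L\sqrt w$. Increase the *count* of each successful batch by 1. Add the batch from (a), if any, with count 1.
>
> (e) The *rank* of a batch is $\lfloor\log_2(\text{count})\rfloor$. Delete every batch whose rank is at most that of some younger batch in the pool.

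Figure 1: One layer. The selections in (c) use play randomness. The initialization and step (a) use search randomness.

Step (c) is the multiplicative update of Cesa-Bianchi et al. (2007), with almost all initial weight on a baseline, as in Even-Dar et al. (2008) and Sani et al. (2014). Daniely and Mansour (2019) protect a baseline in a similar way under switching costs.

After step (e) the ranks are distinct, so the pool has at most $\ell$ batches. The next lemma shows that this small pool still collects many successes.

**Lemma 6** *Fix $h$ and the parameters of a layer, and fix $V$ windows $I_1<\dots<I_V$ of length $\tau$. Let $E_i$ be the event that a batch is sampled in $I_i$ and would succeed in all of $I_{i+1},\dots,I_V$ if kept. If each $E_i$ has probability at least $8/V$, then with probability at least $1/2$ some batch succeeds in at least $V/(32\ell)$ windows, where the batch may vary with the window.*

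**Proof** Call $i$ *blocked* if, for some $j\ge0$, a batch sampled after $I_i$ reaches count $2^j$ when fewer than $2^{j+1}$ of the windows $I_i,\dots,I_V$ have been completed.

Suppose that $E_i$ occurs and its batch is deleted with rank $j$. Its count is then less than $2^{j+1}$, and is at least the number of completed windows among $I_i,\dots,I_V$. A younger batch has reached count $2^j$ by that time, so $i$ is blocked.

Let $Z$ be the sum of the final counts of all batches, including the deleted ones. Reaching count $2^j$ blocks fewer than $2^{j+1}$ indices. A batch of final count $c$ therefore blocks fewer than $4c$ indices, and at most $4Z$ indices are blocked in all.

If $Z<V/16$, at least $V/4$ indices $i\le V/2$ are unblocked. For none of them can $E_i$ occur, since its batch would survive and reach count $V/2$.

Older batches never affect younger ones. Hence whether $i$ is blocked depends only on the randomness of batches sampled after $I_i$, which is independent of $E_i$. Reveal the batches in reverse order of time. The probability that $E_i$ fails at each of the first $V/4$ unblocked indices $i\le V/2$ encountered is at most $(1-8/V)^{V/4}<1/4$. So $Z\ge V/16$ with probability at least $3/4$.

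The expected number of sampled batches is $V/128$, so it exceeds $V/32$ with probability at most $1/4$. With probability at least $1/2$ there are thus at least $V/32$ successes. A window accounts for at most $\ell$ of them. ■

We next show that a large deficit is visible at a single scale.

**Lemma 7** *Let $h,r^*\in[0,1]^T$, put $d=r^*-h$, and suppose that $G=d([T])>12\ell L\sqrt T$. For any coloring with $\chi$ colors, there are powers of two $\tau,w,V\in[1,T]$ with*
$$V\sqrt w\ge\frac{G}{48\,\ell^3\chi L}\tag{3}$$
*and $V$ windows of length $\tau$ and of one color, each satisfying $w/2<r^*(I)\le w$ and $d(I)\ge2L\sqrt w$.*

**Proof** Starting from $[T]$, split a window in half whenever $d(I)>12\ell L\sqrt{r^*(I)}$. The root is split, and single rounds never are. Call a leaf *good* if $d(I)>3L\sqrt{r^*(I)}$.

A leaf that is not good has at most $1/(4\ell)$ times the deficit $d$ of its parent. Discarding such leaves, level by level, removes at most a fraction $1/(2\ell)$ of the remaining deficit at each level. The good leaves therefore have total deficit at least $G/2$.

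A good leaf has $r^*(I)>1$, because $d(I)\le r^*(I)$. Group the good leaves by length, by color, and by the power of two $w$ with $w/2<r^*(I)\le w$. Some group has deficit at least $G/(2\ell^2\chi)$, and each of its members has deficit between $2L\sqrt w$ and $12\ell L\sqrt w$. Round the size of this group down to a power of two. ■

**Theorem 8** *There is a quantity $K$, bounded by a fixed polynomial in $\ell,\chi,\lambda,\Delta$, such that the forecaster above is a scored strategy with rewards in $[0,1]$, slack $K$ on $[T]$, and at most $K\mu$ bits. If the sampler finds $r^*$ with parameters $(\beta,m,\chi,\lambda)$, then with probability at least $1-n^{-2}$,*
$$h^D([T])\ge r^*([T])-K\big(\sqrt{T/\beta}+T/\sqrt m\big).$$

**Proof** The outputs $h^k_t$ are convex combinations of numbers in $[0,1]$, and they do not depend on play randomness.

*One layer.* Say that a layer makes an *entry* after round $t$ if it selects a candidate in round $t+1$, and either its selection has changed or a new window has begun. We claim that, given the search randomness,
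$$\mathbb P(\text{entry after }t)\le2\eta\sum_c\pi_t(c)r_{c,t}+\delta,\tag{4}$$
and that for every window $I$ of the layer,
$$h'(I)-h(I)\ge\begin{cases}L\sqrt w/5&\text{if some batch succeeds in }I,\\-\delta&\text{otherwise.}\end{cases}\tag{5}$$

The candidates' total initial weight is at most $\eta\delta/2$, which proves (4) at window boundaries. Inside a window, the entry probability is $\sum_c(\pi_{t+1}(c)-\pi_t(c))_+$, and
$$\pi_{t+1}(c)-\pi_t(c)=\frac{\eta\,\pi_t(c)(\tilde r_{c,t}-h'_t)}{1+\eta(h'_t-h_t)}\le2\eta\,\pi_t(c)r_{c,t}.$$

In round $t$ the total weight is multiplied by $1+\eta(h'_t-h_t)$. If $W$ is the total weight at the end of $I$, it follows that
$$h'(I)-h(I)\ge\eta^{-1}\ln W-\delta/2 .$$
Since $W\ge1$, the second case of (5) holds. For the first, bound $W$ below by the weight of a candidate $c$ that causes a success. The inequalities $\ln(1+x)\ge x-x^2$ and $(\tilde r_{c,t}-h_t)^2\le r_{c,t}+h_t$ give
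$$\begin{aligned}\eta^{-1}\ln W&\ge(1-\Gamma\eta-\eta)\big(r_c(I)-h(I)\big)-(\Gamma+2)\eta\,h(I)-\eta^{-1}\ln(1/u_0)\\&\ge\big(L/4-1-2\Gamma\ln(1/u_0)\big)\sqrt w\ \ge\ L\sqrt w/5+2 .\end{aligned}$$

*Memory.* Each layer stores at most $\ell+1$ batches, their counts, and a weight and a running sum for each candidate. Round all rewards and outputs down to multiples of a power of two $\delta'$, and store weights with relative error at most $\delta'$. This changes logarithms of weights by $O(\delta')$ per round, and entry probabilities by $O(\delta')$. If $\delta'$ is a small enough constant times $\eta\delta/n$, the margins above preserve (4) and (5). Rounding rewards down preserves slack and costs at most 1 in (2). Each stored number takes $O(\log(n\Gamma))$ bits.

*Slack.* Fix the search randomness and an interval $J$. The selections of different layers are now independent. Call an entry after round $t$ *visible* if all higher layers passed in round $t$, and let $E$ be the number of visible entries in $J$.

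Cut $J$ whenever the active layer changes or makes an entry. At each cut, either a visible entry occurs or the index of the active layer decreases. So there are at most $(D+1)(1+E)$ pieces. Each piece has active layer 0 or follows one candidate within one of its windows. By Lemma 1, given the selections, the expected gain on a piece is at least the score of the strategy followed minus $\Delta+2$. Here layer 0 has score 0.

Let $\theta^k_t$ be the probability that all layers above $k$ pass in round $t$, and put $v^k_t=\theta^k_t\sum_c\pi^k_t(c)r_{c,t}$. By (4), $\mathbb EE\le1+\sum_{t\in J}\sum_k2\eta_kv^k_t$. Unrolling step (c) gives $h^D_t\le\sum_k(1-\Gamma\eta_k)v^k_t$. Since $A\ge2$,
$$\mathbb E_{\rm play}\,g(J)\ge A\sum_{t\in J}\sum_kv^k_t-\kappa(J)-\Gamma(1+\mathbb EE)\ge Ah^D(J)-\kappa(J)-2\Gamma .$$

*Progress.* Put $G_k=r^*([T])-h^k([T])$ and
$$G_*=3072\,\ell^3\chi L\big(\sqrt{T/\beta}+T/\sqrt m\big).$$
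By (5), always $G_{k+1}\le G_k+1/D$. Condition on the first $k$ layers and suppose that $G_k>G_*$. With probability at least $\ell^{-3}$, layer $k+1$ draws the parameters supplied by Lemma 7. For these, (3) gives
$$T/\sqrt\tau\ge V\sqrt w\ge64\big(\sqrt{T/\beta}+T/\sqrt m\big),$$
where the first inequality uses $V\le T/\tau$ and $w\le\tau$. In particular $\tau\le m$.

A candidate satisfying (2) in one of the $V$ windows causes a success there, because $L\ge\lambda+1$. Each event $E_i$ of Lemma 6 therefore has probability at least
$$\frac{f\beta w}{2\tau}=\frac{V\beta w}{256\,T}\ge\frac{16}V.$$
By Lemma 6, (3) and (5), with conditional probability at least $1/(2\ell^3)$,
$$G_{k+1}\le G_k-\frac{VL\sqrt w}{160\,\ell}+\frac1D\le G_k-\frac{G_k}{7680\,\ell^4\chi}+\frac1D .$$

Let $Y_k=G_k$ if $G_0,\dots,G_k$ all exceed $G_*$, and let $Y_k=0$ otherwise. Since $1/D\le\rho/2$ and $G_*\ge1$, we have $\mathbb EY_{k+1}\le(1-\rho/2)\mathbb EY_k$. Thus $\mathbb EY_D\le ne^{-3\ell}\le n^{-2}$. With probability at least $1-n^{-2}$ some $G_k$ is at most $G_*$, and then $G_D\le G_*+1$. ■

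## 5. Constant-threshold Experts

Until the last theorem, items are multiples of $2^{-b}$. Thresholds may then be rounded up to the same grid without changing any decision. The notation $\widetilde O$ hides fixed powers of $b+\log n$. We may assume that $n$ is a power of two, since appending items of size 0 adds at most 1 to the forecaster's gain and nothing to that of an expert.

The *run* $(p,i)$ does nothing before round $i$. It then starts with an empty bin and uses threshold $p$. On any interval, expert $p$ agrees after its first closing with such a run. Its gain on the interval therefore exceeds that of some run by at most 1. We allow a run to start just after the interval, in which case its gain is 0.

The first application of Theorem 8 recovers the state of a known threshold.

**Lemma 9** *For each grid threshold $p$ and each power of two $T\le n$, there is a scored strategy with $\widetilde O(1)$ bits, slack $\widetilde O(1)$ on $[T]$, and scores in $[-1,3]$ that has the following property. For each $i\le T+1$, with probability at least $1-n^{-2}$, its total score is at least the gain of run $(p,i)$ minus $\widetilde O(\sqrt T)$.*

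**Proof** If $p>1/2$ and $0<x_t<1/2$, put $\kappa_t=\min\{1,x_t/(1-p)\}$, read as 1 when $p=1$. Otherwise put $\kappa_t=0$. Take $A=3$.

The *mass* of a bin of a run is the sum of $\kappa_t$ over its lifetime. Every item with $\kappa_t>0$ fits, because the free space is at least $p$. The content before the closing round is at most $1-p$, so the mass is at most 2. A closed bin with negative gain has content in $(1-p,1/2)$, so its mass is at least 1. Gain plus mass therefore lies in $[0,3]$ for every closed bin.

Once a run has started, give it reward $(\text{gain}+\text{mass})/3$ when it closes a bin, and reward 0 in other rounds. The corresponding scores have slack 2. The *idle* strategy, which never closes, has score 0 and reward $\kappa_t/3$. Let $r^*$ be the idle reward before round $i$ and the reward of run $(p,i)$ from then on. Its total score is at least the gain of that run minus 2.

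On a window $I$, the sampler returns two candidates: the idle strategy, and the run $(p,t+1)$ for a uniformly random $t\in I$. Color each window according to whether its rounds are all less than $i$, all at least $i$, or neither.

For the first color, the idle strategy matches $r^*$. For the second, run $(p,i)$ closes at least $r^*(I)$ bins in $I$. So with probability at least $r^*(I)/|I|$, the sampled run agrees with it ever after. The third color has at most one window of each length. The sampler thus finds $r^*$ with parameters $(1,T,3,0)$, and Theorem 8 applies. ■

The second application searches for the threshold itself.

**Theorem 10** *There is an absolute constant $C$ such that, whenever $(b+\log_2n)^C\le S\le n$,*
$$R_b(n,S)\le(b+\log_2n)^C\,\Psi(n,S).$$

**Proof** We prove the two bounds in $\Psi$ separately.

*The bound $n^{5/6}S^{-1/6}$.* Let $p^*$ be a best grid threshold, with gains $g^*_t$. Take $T=n$, $\kappa_t=2$, $A=5$ and $r^*_t=(g^*_t+2)/5\ge1/5$.

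For rounds $i\le t$, let $s(i,t)$ be the free space after round $t$ of a bin that starts empty in round $i$ and is never closed. For a window $I$, let $u_I$ be the least element of
$$\{1\}\cup\{s(i,t):i\le t,\ i,t\in I\}$$
that is at least $p^*$. For all $z\in[p^*,u_I]$ and $i\in I$, the runs $(z,i)$ and $(p^*,i)$ agree on $I$.

Color $I$ by the least $j\in\{0,\dots,b\}$ for which $[p^*,u_I]$ contains a multiple of $2^{-j}$. This multiple is unique, so it equals
$$z_j=2^{-j}\lceil2^jp^*\rceil=2^{-j}\lfloor2^ju_I\rfloor .$$
The first expression shows that it is common to all windows of color $j$. The second shows how to sample it.

To produce one candidate on $I$, choose $i,t\in I$ uniformly. With probability $1/2$, and also whenever $i>t$, put $u=1$. Otherwise compute $u=s(i,t)$. Choose $j$ uniformly and put $z=2^{-j}\lfloor2^ju\rfloor$, replacing 0 by 1. In each later window of length $|I|$, the candidate runs a fresh copy of the strategy of Lemma 9 for $z$. It uses $\widetilde O(1)$ bits and its rewards lie in $[0,1]$.

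With probability at least $1/(2(b+1)|I|^2)$, the value $z$ is the one belonging to the color of $I$. In that case, by Lemma 9 and a union bound, with probability at least $1/2$ the candidate's score is at least $g^*(J)-\widetilde O(\sqrt{|J|})$ in every later window $J$ of that length and color. Since $r^*(J)\ge|J|/5$, this gives (2) with $\lambda=\widetilde O(1)$.

Let a batch consist of $B$ independent candidates, and put $m=(nB)^{1/3}$. Since $B\le m^2$, the sampler finds $r^*$ with
$$\beta=\frac{B}{8(b+1)m^2},\qquad\chi=b+1.$$
Theorem 8 gives a forecaster with $\widetilde O(B)$ bits and expected regret
$$\widetilde O\big(m\sqrt{n/B}+n/\sqrt m\big)=\widetilde O(n^{5/6}B^{-1/6}).$$
Take $B$ as large as the memory allows.

*The bound $n/\sqrt S$.* Divide time into segments of length $m=\lfloor S/(4b+4)\rfloor$, and store the items of the current segment. Use exponential weights with rate $\eta$ on the $2^b(m+1)$ runs for the segment, recomputing the weights from the stored items.

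As in the rarely switching forecasters cited in the introduction, couple consecutive choices. Their laws satisfy $\pi_{t+1}\ge e^{-2\eta}\pi_t$, so a maximal coupling switches with probability at most $2\eta$. By Lemma 1 and the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), the expected regret on a segment is
$$O\big(1+\eta m+(b+\log n)/\eta\big).$$
Taking $\eta=m^{-1/2}$ and summing over the segments gives $\widetilde O(n/\sqrt S)$. ■

It remains to treat jittered items and to combine the bounds.

**Theorem 11** *There is an absolute constant $C$ with the following property. Fix $a\ge7$, and let $n$ be large enough in terms of $a$. If*
$$5\log_2n\le b\le a\log_2n,\qquad n^{-a}\le\varepsilon\le n^{-7},\qquad\ln^Cn\le S\le n,$$
*then both $R=R_b(n,S)$ and $R=R^\varepsilon(n,S)$ satisfy*
$$\Psi(n,S)\,e^{-C\sqrt{\ln n}\,\ln\ln n}\le R\le\Psi(n,S)\ln^Cn .$$
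*The upper bound holds for every $\varepsilon\ge n^{-a}$.*

**Proof** By Theorems 5 and 10, only the upper bound on $R^\varepsilon$ remains. Run the forecaster of Theorem 10 on the items rounded down to $b'=\lceil(a+8)\log_2n\rceil$ binary digits. Put $\nu=n2^{-b'}$.

Let $\mathcal C_t$ consist of 0, 1, and all contents attainable by any strategy up to round $t$ on the true items. A content is determined by its bin's first round and the current round, so $|\mathcal C_t|\le n^2+2$. Call round $t$ *bad* if $x_t\in(0,1)$ and $|x_t+c-c'|\le2\nu$ for some $c,c'\in\mathcal C_{t-1}$. The probability that some round is bad is $O(n^5\nu/\varepsilon)=O(n^{-2})$. This event contributes $O(1)$ to the expected regret.

Suppose that no round is bad. By induction, distinct members of $\mathcal C_t$ differ by more than $2\nu$, and every item that fails to fit overflows by more than $2\nu$. For $x_t\in(0,1)$ this follows from $\mathcal C_t\subseteq\mathcal C_{t-1}\cup(\mathcal C_{t-1}+x_t)$ and the definition of a bad round. Items of size 0 or 1 create no new content, and an item of size 1 overflows by the current content.

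Rounding lowers every sum of sizes by at most $\nu$. So every decision sequence packs the same items before and after rounding, and its total gain changes by at most $2\nu$.

Finally, for a threshold $p$, let $c\le1-p<c'$ be consecutive members of $\mathcal C_n$. The grid threshold $\bar p$ with $1-\bar p\in[c,c+2^{-b'})$ makes the same decisions on the rounded items as $p$ makes on the true items. The regret on the true items therefore exceeds the regret on the rounded items by at most a constant. ■

## 6. Conclusions

In the range of Theorem 11, the best regret achievable with $n^\alpha$ bits has exponent
$$\min\{(5-\alpha)/6,\ 1-\alpha/2\},\qquad0<\alpha\le1.$$
For expected regret of order $n^{2/3}$, the quadratic space of György et al. can thus be reduced to $n^{2/3}$ bits times a power of $\log n$, and to no smaller power of $n$. Polylogarithmic memory gives regret exponent exactly $5/6$.

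Two questions remain open. The first is whether the factor $n^{o(1)}$ between the bounds can be made polylogarithmic. The second is the trade-off at larger noise levels, in particular for constant $\varepsilon$. Our upper bound still applies there, but the lookups in the lower bound need precise item sizes.
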